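\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ssE}{\mathcal{E}}
\newcommand{\ssH}{\mathcal{H}}
\newcommand{\ssK}{\mathcal{K}}
\newcommand{\ssR}{\mathcal{R}}
\newcommand{\ssT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\overline\delta}
\newcommand{\oPsi}{\overline\Psi}
\newcommand{\tV}{\widetilde V}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf Finding Probably Optimal Solutions by Training on the Average Deviation of Random Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns estimators of optimal values that are trained without solved instances. Megiddo, Wasserkrug, Davidovich and Shtern bounded the expected error of such an estimator by its total deviation from the optimality conditions, a sum over exponentially many sub-instances. We replace the total by the average over random sub-instances and branching variables, at the cost of an additive $\eps$ and a polynomial factor. The same average bounds the probability of missing an exactly optimal solution. The result holds for log-concave distributions of objectives that are invariant under complementing variables, including Gaussian Max-Cut, and neither assumption can be dropped. A separate inequality of polynomial weight is proved for Knapsack.
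\end{abstract}

\section{Introduction}
We study the maximization of a function $f$ of $n$ binary variables, drawn from a distribution $p$. Fixing some of the variables leaves a sub-instance, whose optimal value $V^*$ is the larger of the two values obtained by fixing one more variable. An estimator $V$ satisfies this condition up to a deviation $\delta$, the Bellman residual, which can be computed without solving anything. The main theorem of Megiddo et al.\ \cite{megiddo} is the inequality
\[ \Phi_n(V,V^*)\le\Psi_n(V)~, \]
where $\Phi_n$ is the expected error on $f$, and $\Psi_n$ is the expected sum of $|\delta|$ over the whole branching tree. A stochastic-gradient method observes the average of these deviations. The tree has up to $2^n-1$ internal nodes, so the inequality is informative only when that average is exponentially small.

Other bounds in terms of the Bellman residual use its supremum \cite{williams,yu}, or its average together with a concentrability coefficient, which compares the sampling distribution with the distributions generated by policies, an optimal one among them \cite{munos,xie}. Similarly, constraint sampling in \cite{defarias} is analyzed under an idealized distribution, and the recent bound in \cite{fathi} pays for the mass outside the sampled states. Such comparisons do not remove the exponential factor here, because the sub-instances along an optimal path can be exponentially atypical even for independent Gaussian coefficients (Proposition~\ref{order}).

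We show that the exponential factor disappears when the branching variable is also chosen at random. Let $\oPsi_n$ be the sum, over the $n$ levels, of the \emph{average} deviation at that level. For log-concave distributions that are invariant under complementing variables, Theorem~\ref{main} gives
\[ \Phi_n(V,V^*)\le\eps+(M/\eps)^C\,\oPsi_n(V)~. \]
Here $C$ is an absolute constant, and $M$ measures the size of the instances; for Gaussian Max-Cut, $M\le n^2$. The same expression bounds the probability that $2n$ evaluations of $V$ fail to produce an exact optimum. The sampling distribution depends neither on $V$ nor on any solution, and $V$ need not be continuous. For Knapsack, the problem for which the theorem of \cite{megiddo} is stated, Theorem~\ref{knap} removes the exponential factor by a different argument, with no additive term.

The proof does not follow an optimal path. The conditions for different branching variables, taken together, make $V$ nearly convex near most instances, with slopes that correspond to binary solutions. Log-concavity turns this into a global statement, and symmetry then determines $V$ up to a constant. Verifying a function through random identities goes back to the self-testers of \cite{blr}, and the conclusion resembles Roberts' characterization of affine maximizers \cite{roberts}. The local-to-global step uses McCann's interpolation \cite{mccann}, in the generalized form of \cite{ags}. Optimal transport is used for other local-to-global inequalities in \cite{rajala,ferreira}.

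Our assumptions are narrower than those of \cite{megiddo}, and Section~\ref{limits} shows that some restriction is unavoidable. The constant $C$ given by the proof is large. We do not claim that a small network can attain a small loss, only that a small loss is a certificate.

\section{Random functions of binary variables}
Let $N=\{1,\ldots,n\}$. Fix a family $\ssE$ of $m$ nonempty subsets of $N$ that contains the singletons and is closed under taking nonempty subsets, for example all sets of size one or two. Denote
\[ \chi_S(x)=\prod_{j\in S}(1-2x_j)~,\qquad \chi_j=\chi_{\{j\}}~,\qquad \chi(x)=(\chi_S(x))_{S\in\ssE}~. \]
For $U\subseteq N$, let $\ssH_U$ be the space of functions $g=\sum_{S\in\ssE,\,S\subseteq U}g_S\chi_S$ on $\{0,1\}^U$. Constant terms are omitted, since they can be added to both the optimum and its estimate. We identify $g$ with its vector of coefficients, and write $\|g\|$, $\|g\|_2$ and $\|g\|_\infty$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of that vector. Let $V^*(g)=\max_xg(x)$.

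For $g\in\ssH_U$ and $j\in U$, fixing $x_j=b$ gives the function $(-1)^bg_{\{j\}}+g^{j,b}$, where $g^{j,b}\in\ssH_{U\setminus j}$. For $f\in\ssH_N$, let $f^{U,\xi}\in\ssH_U$ be obtained by fixing the variables outside $U$ at $\xi$ and omitting the constant term. The \emph{flip} by a binary vector $y$ is $(T_yg)(x)=g(x\oplus y)$. It multiplies $g_S$ by $\chi_S(y)$.

\begin{definition}\rm
A distribution $p$ on $\ssH_N$ is \emph{admissible} if it has a log-concave density, it is invariant under all flips, and every coefficient has variance at least $1$. Its \emph{size} $M$ is the sum of the standard deviations of the coefficients.
\end{definition}
The condition on the variances only fixes the scale. By invariance, the coefficients are centered and uncorrelated. Note that $n\le m\le M$ and $\EE\|f\|^2\le M^2$.

\begin{definition}\rm
A \emph{value function} $V$ consists of a Borel function on each $\ssH_U$, such that $|V(g)|\le\|g\|$. Denote
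\[ Q_{j,b}(g)=(-1)^bg_{\{j\}}+V(g^{j,b})~,\qquad Q_j=\max\{Q_{j,0},Q_{j,1}\}~, \]
\[ \delta_j=Q_j-V~,\qquad \od=\max_j|\delta_j|~,\qquad \Delta=V^*-V~. \]
Let $\hat x_j(g)$ be the value of $b$ that maximizes $Q_{j,b}(g)$, with $0$ in case of a tie.
\end{definition}
The bound $|V(g)|\le\|g\|$ holds for $V^*$ and can be imposed on any estimator by clipping. For $f\sim p$, define
\[ \Phi_n(V,V^*)=\EE\,|\Delta(f)|~,\qquad
\oPsi_n(V)=\sum_{k=1}^n\EE\,\big|\delta_j(f^{U,\xi})\big|~, \]
where in the $k$th term $U$ is a uniformly random $k$-subset of $N$, and $j\in U$ and $\xi$ are uniform. In this notation the loss of \cite{megiddo} is
\begin{equation}\label{old}
\Psi_n(V)=\sum_{k=1}^n2^{n-k}\;\EE\,\big|\delta_k(f^{\{1,\ldots,k\},\xi})\big|~.
\end{equation}
If $p$ and $V$ are invariant under relabeling the variables, then $\oPsi_n$ is exactly (\ref{old}) without the factors $2^{n-k}$.

We use two standard facts \cite[Section 5]{lv}. The image of a log-concave density under a surjective linear map is a log-concave density. A log-concave density on $\bbR$ with variance at least $1$ is bounded by $1$.

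\begin{prop}\label{closed}
If $p$ is admissible and $U\ne\emptyset$, then the distribution $p_U$ of $f^{U,\xi}$ does not depend on $\xi$, and it is admissible on $\ssH_U$ with size at most $M$.
\end{prop}
\begin{proof}
Flips outside $U$ interchange the values of $\xi$, and flips inside $U$ commute with the fixing. The coefficient of $\chi_S$ is $\sum_{S':\,S'\cap U=S}\pm f_{S'}$. This linear map is surjective. Each sum consists of uncorrelated terms and includes $f_S$, and each $f_{S'}$ occurs in at most one sum.
\end{proof}

\begin{prop}\label{shift}
Let $p$ be admissible with upper semicontinuous density $\rho$. For $0<\alpha\le1/2$, let $\rho_\alpha$ be the density of $(1-\alpha)f$. Then
\[ \rho_\alpha(g)\le e^{6m\alpha}\rho(g+u)\qquad\mbox{whenever }\|u\|\le\alpha/4~. \]
For $\|u\|\le1/8$, the total variation distance between $f$ and $f+u$ is at most $24m\|u\|$.
\end{prop}
\begin{proof}
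The average of the flips of any $g$ is $0$, so $\rho(0)=\max\rho$. Since
\[ \EE\sqrt{\rho(0)/\rho(f)}=\int\sqrt{\rho(0)\rho(g)}\,dg\le\int\rho(g/2)\,dg=2^m~, \]
the event $\rho(f)<e^{-4m}\rho(0)$ has probability at most $(2/e^2)^m<1/2$. Also $\Pr[\,|f_S|<1/4\,]\le1/2$. Hence for each $S$ there is a $g$ with $\rho(g)\ge e^{-4m}\rho(0)$ and $|g_S|\ge1/4$. The average of $T_yg$ over all $y$ with $\chi_S(y)=1$ is $g_S\chi_S$. Therefore $\rho\ge e^{-4m}\rho(0)$ at $\pm g_S\chi_S$, and so on the whole ball $\|u\|\le1/4$.

Put $g'=g/(1-\alpha)$. Then $\rho(g+u)\ge\rho(g')^{1-\alpha}\rho(u/\alpha)^\alpha\ge e^{-4m\alpha}\rho(g')$, while $\rho_\alpha(g)=(1-\alpha)^{-m}\rho(g')\le e^{2m\alpha}\rho(g')$. For the last claim take $\alpha=4\|u\|$, so that $\int\min\{\rho(g),\rho(g+u)\}\,dg\ge e^{-6m\alpha}$.
\end{proof}

\section{From the optimality conditions to convexity}
\subsection{A local inequality}
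We will rely on two properties that hold for every $V$.
\begin{enumerate}
\item[(a)] If $w\in\ssH_N$ equals a constant $w_0$ on $\{x:x_j=b\}$, then $Q_{j,b}(g+w)=Q_{j,b}(g)+w_0$.
\item[(b)] The function $t\mapsto Q_j(g+t\chi_j)$ has the form $|t-t_0|+\mbox{const}$, and $\hat x_j(g+t\chi_j)=0$ if and only if $t\ge t_0$.
\end{enumerate}
Order $\ssE$ arbitrarily. For $v\in\ssH_N$, let $v^S$ be the sum of the terms of $v$ up to and including $v_S\chi_S$. Let $\ssR(v)$ consist of $0$, the vectors $v^S$, and the vectors $v^S\pm v_S\chi_{S'}$ with $\emptyset\ne S'\subsetneq S$. This set contains $v$ and has at most $2m^2$ elements, each of norm at most $2\|v\|$.

\begin{prop}\label{route}
Suppose $\od\le\lambda$ on $g+\ssR(v)$.
\begin{enumerate}
\item[\rm(i)] $V(g+v)\ge V(g)-\|v\|-2m^2\lambda$.
\item[\rm(ii)] If $\hat x=x$ throughout $g+\ssR(v)$, then $V(g+v)\ge V(g)+v(x)-2m^2\lambda$.
\end{enumerate}
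\end{prop}
\begin{proof}
We add the terms of $v$ in order, each by a sequence of moves. Suppose the part of $v_S\chi_S$ that remains to be added is $t\chi_{S'}$. Initially $t=v_S$ and $S'=S$. Choose $j\in S'$, and let $b$ be the value of $\hat x_j$ at the current point. If $S'=\{j\}$, move by $w=t\chi_j$, which completes the term. Otherwise move by $w=t(\chi_{S'}-(-1)^b\chi_{S'\setminus j})$, after which $(-1)^bt\chi_{S'\setminus j}$ remains.

There are at most $m^2$ moves, and all the points visited lie in $g+\ssR(v)$. Each $w$ equals a constant $w_0$ on $\{x_j=b\}$. By (a), $Q_j$ increases by at least $w_0$, so $V$ increases by at least $w_0-2\lambda$. We have $w_0=0$, except that $|w_0|=|v_S|$ in the last move for $S$. This proves (i). In case (ii), $w_0=w(x)$ in every move, and these numbers add up to $v(x)$.
\end{proof}

By a \emph{rearrangement} we mean an injective map of $\ssH_N$ that is a translation on each part of a finite Borel partition. It preserves the Lebesgue measure of every Borel set.

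\begin{prop}\label{local}
For every $\theta>0$ there is a Borel map $X_\theta:\ssH_N\to\{0,1\}^n$ with the following property. For each $v$ with $\|v\|\le\theta/6$, there is a family of at most $48m^6$ rearrangements $\Gamma$ such that, for every $g$, we have $\|\Gamma(g)-g\|_\infty\le3\theta$ and
\[ G_\theta(g,v):=V(g+v)-V(g)-v(X_\theta(g))~\ge~-6m^2\max_\Gamma\od(\Gamma(g))~. \]
\end{prop}
\begin{proof}
Put $g^{(0)}=g$, and for $j=1,\ldots,n$ put
\[ X_j=\hat x_j(g^{(j-1)})~,\qquad \sigma_j=(-1)^{X_j}~,\qquad g^{(j)}=g^{(j-1)}+\theta\sigma_j\chi_j~. \]
This defines $X=X_\theta(g)$. By (b), step $j$ moves apart two complementary half-lines of each line parallel to $\chi_j$. Hence every map $g\mapsto g^{(i)}$ is a rearrangement. Let $\ssR'$ be the union of the sets $\ssR(u)$ and $u+\ssR(-u)$ over $u\in\ssR(v)$. It contains $\ssR(v)$ and has at most $8m^4$ elements, of norm at most $\theta$. Take all the maps
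\[ \Gamma(g)=g^{(i)}+w+u~,\qquad 0\le i\le n,\quad w\in\{0,\pm\theta\chi_1,\ldots,\pm\theta\chi_n\},\quad u\in\ssR'~. \]
Let $\lambda=\max_\Gamma\od(\Gamma(g))$. Every point used below is one of the $\Gamma(g)$.

If $\lambda>\theta/(10m^2)$, then $2\|v\|\le4m^2\lambda$, and Proposition~\ref{route}(i) gives the claim. So assume $\lambda\le\theta/(10m^2)$, and let $h=g^{(n)}$. Step $j$ increases $Q_j$ by exactly $\theta$, so
\begin{equation}\label{up}
V(h)\ge V(g)+n\theta-2n\lambda~.
\end{equation}
By (b), a step of length $\theta$ along any $\chi_i$ changes $V$ by at most $\theta+2\lambda$. The point $h'=h-\theta\sigma_j\chi_j$ is reached from $g$ by omitting step $j$. Thus $V(h')\le V(g)+(n-1)\theta+2n\lambda$. For $u\in\ssR(v)$ we have $\|u\|\le\theta/3$, so two applications of Proposition~\ref{route}(i) give
\[ V(h+u)-V(h'+u)\ge\theta/3-8m^2\lambda~. \]
If $\hat x_j(h+u)\ne X_j$, then by (b) the left side is at most $-\theta+2\lambda$, contrary to the bound on $\lambda$. Hence $\hat x=X$ throughout $h+\ssR(v)$, and Proposition~\ref{route}(ii) gives
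\[ V(h+v)\ge V(h)+v(X)-2m^2\lambda~. \]
Returning through the points $g^{(i)}+v$, we get $V(g+v)\ge V(h+v)-n\theta-2n\lambda$. Adding the last two inequalities to (\ref{up}) completes the proof.
\end{proof}

\subsection{A global inequality}
The next proposition is an auxiliary statement about smooth functions. It uses the following known results.
\begin{enumerate}
\item[(T1)] The support of an optimal transport plan, for a continuous cost on a compact space, is cyclically monotone with respect to that cost \cite{gangbo}. A bounded cyclically monotone subset of $\bbR^m\times\bbR^m$ lies in the subdifferential of a finite convex function \cite[Theorem 24.8 and its proof]{rock}.
\item[(T2)] If $\psi$ is convex and $\nabla\psi$ maps a density $q$ to a density $q'$, then $q(y)=q'(\nabla\psi(y))\det\nabla^2\psi(y)$ for $q$-almost every $y$, where $\nabla^2\psi$ is the Alexandrov Hessian \cite[Theorem 4.4]{mccann}.
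\end{enumerate}

\begin{prop}\label{global}
Let $\mu$ have a log-concave probability density with compact support $\ssK\subset\bbR^m$ of diameter at most $d$. Let $F$ be smooth, and suppose that
\[ W(g,h)=F(g)+\langle\nabla F(g),h-g\rangle-F(h) \]
satisfies $|W|\le B$ on $\ssK\times\ssK$. For $\eta>0$ and $0<r\le d$, let $\Omega$ be the set of $g\in\ssK$ such that $\nabla^2F\succeq\eta I$ on the closed Euclidean ball of radius $r$ around $g$. Then every random pair $(g,h)$ whose marginals both equal $\mu$ satisfies
\[ \EE\,W(g,h)^+\le\Big(B+\frac{4dB^2}{\eta r^3}\Big)\,\mu(\ssK\setminus\Omega)~. \]
\end{prop}
\begin{proof}
Denote $\beta=\mu(\ssK\setminus\Omega)$. Let $\Pi$ be the set of nonnegative measures on the compact set $\Omega\times\ssK$ whose marginals are both at most $\mu$. By weak compactness, some $\pi\in\Pi$ maximizes $\int W\,d\pi$. We may assume that $W>0$ almost everywhere under $\pi$, and hence that $\|h-g\|_2>r$. Since $\EE\,W^+\le B\beta+\int W\,d\pi$, it suffices to show that the total mass $|\pi|$ is at most $4dB\beta/(\eta r^3)$.

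Put $s=r/(2d)$ and $z=(1-s)g+sh$. We claim that the distribution of $z$ under $\pi$ is at most $\mu$.

Among measures with the same marginals, $\pi$ maximizes $\int\langle\nabla F(g),h\rangle\,d\pi$. By (T1), there is a convex $\psi$ with $h\in\partial\psi(y)$ on the support of $\pi$, where $y=\nabla F(g)$. For two points of the support with $\|g-g'\|_2\le r$, it follows that
\begin{equation}\label{mono}
\langle z-z',y-y'\rangle\ge(1-s)\langle g-g',y-y'\rangle\ge\tfrac\eta2\|g-g'\|_2^2~.
\end{equation}
If $z=z'$, then $\|g-g'\|_2\le2sd=r$, so $g=g'$ and $h=h'$. Thus $(g,h)\mapsto z$ is injective on the compact support. Partition $\Omega$ into finitely many Borel pieces, each inside a ball of radius $r/2$ centered in $\Omega$. The corresponding parts of $\pi$ have disjoint images, so it suffices to prove the claim for one part.

On the ball of this part, $\nabla F$ is bi-Lipschitz. Its inverse is $\nabla\varphi$, where $\varphi$ is the convex conjugate of the restriction of $F$ to the ball. The variables $g$ and $h$ have densities $q_0$ and $q_1$, both at most the density $\rho_\mu$ of $\mu$. Hence $y$ has a density $q$. By (\ref{mono}), $y$ is a Lipschitz function of $z$, so $z$ also has a density $q_s$. Almost everywhere,
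\[ g=\nabla\varphi(y)~,\qquad h=\nabla\psi(y)~,\qquad z=\nabla\big((1-s)\varphi+s\psi\big)(y)~. \]
By (T2) and the concavity of $\log\det$,
\[ q_s(z)=\frac{q(y)}{\det\big((1-s)\nabla^2\varphi+s\nabla^2\psi\big)}\le q_0(g)^{1-s}q_1(h)^s\le\rho_\mu(z)~. \]
This proves the claim.

Consequently $\pi(z\notin\Omega)\le\beta$, and the distribution of $(z,h)$, restricted to $z\in\Omega$, belongs to $\Pi$. The maximality of $\pi$ gives
\[ \int\big(W(z,h)-W(g,h)\big)\,d\pi\le B\beta~. \]
On the other hand, since $\|z-g\|_2\le r$,
\[ W(z,h)-W(g,h)=\int_0^s(1-t)\,\frac{d^2}{dt^2}F(g+t(h-g))\,dt\ge\frac{s\eta r^2}2~. \]
Hence $|\pi|\le2B\beta/(s\eta r^2)$, as required.
\end{proof}

\section{Approximate value functions}
We first show that the deviations at the root alone determine $V$ on $\ssH_N$ up to a constant. Nothing is assumed about the accuracy of $V$ on smaller instances.

\begin{theorem}\label{one}
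There is an absolute constant $C_1$ such that, for every admissible $p$, every value function $V$ and $0<\eps\le1/2$,
\[ \EE\,\big|\Delta(f)-\EE\Delta(f)\big|\le\eps+(M/\eps)^{C_1}\,\EE\,\od(f)~. \]
\end{theorem}
\begin{proof}
Denote $L=\EE\,\od(f)$. Constants in $O(\cdot)$ are absolute, and $\poly$ denotes a quantity at most $(M/\eps)^{O(1)}$. Call a quantity \emph{small} if it is at most $O(\eps)+\poly\cdot L$. It suffices to show that the left side is small, since $\eps$ can then be divided by a constant.

\medskip\noindent\emph{Step 1: symmetrization.}
Flipping $x_j$ interchanges $Q_{j,0}$ and $Q_{j,1}$, so it preserves $Q_j$. It therefore changes $V$ by at most $2L$ in $L_1(p)$. Replace $V$, on $\ssH_N$ only, by its average over all flips. This changes $V$ by at most $2nL$ in $L_1(p)$ and multiplies $L$ by at most $2n+1$. Thus we may assume that $V$ is flip-invariant on $\ssH_N$.

\medskip\noindent\emph{Step 2: truncation and smoothing.}
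Put
\[ R=\frac{M^4}{\eps},\quad \zeta=\frac{\eps^2}{M^6},\quad \alpha=\frac\zeta m,\quad \tau=\frac{\alpha}{160m^2},\quad r=\frac\tau m,\quad \eta=\frac{\eps}{R^2}~. \]
Then $\Pr[\,\|f\|>R\,]\le\zeta\le1/4$. Let $\mu$ be the distribution of $(1-\alpha)f$ given $\|f\|\le R$. It is log-concave and flip-invariant. By Proposition~\ref{shift}, its density satisfies
\begin{equation}\label{dom}
\rho_\mu(g)\le e^{8\zeta}\rho(g+u)\qquad\mbox{for all $g$ and all }\|u\|\le40m^2\tau~.
\end{equation}
In particular, $\mu$ and its translates by such $u$ are within total variation distance $8\zeta$ of $p$. From now on $g\sim\mu$.

Let $Z$ have independent coordinates. Each is the sum of a uniform variable on $[-\tau,\tau]$ and $r$ times an independent variable with a fixed smooth even density supported in $[-1,1]$. Then $\|Z\|\le2m\tau$, and the density $\kappa$ of $Z$ satisfies $\kappa\le(2\tau)^{-m}$ and $\int|\partial_S\kappa|\le1/\tau$. The function $\tV(g)=\EE_ZV(g+Z)$ is smooth and flip-invariant. Since $|V(g)|\le\|g\|$, differentiating $\kappa$ shows that $\tV$ and its derivatives up to order three are bounded by $\poly$ on $\{\|g\|\le R+1\}$.

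\medskip\noindent\emph{Step 3: the gradient of $\tV$ is close to some $\chi(x)$.}
Apply Proposition~\ref{local} with $\theta=12m\tau$, and write $X$ and $G$ for $X_\theta$ and $G_\theta$. Let $\|u\|,\|v\|\le2m\tau$. Each map $g\mapsto\Gamma(g+u)$ is a rearrangement that moves points by at most $38m^2\tau$ in $\ell_1$. Hence (\ref{dom}) gives
\begin{equation}\label{neg}
\EE\,G(g+u,v)^-=O(m^8L)~.
\end{equation}
The difference $A(g)=V(g+v)-V(g)$ satisfies
\[ |A(g)|\le\|v\|+G(g,v)^-+G(g+v,-v)^-~. \]
The distributions of $g$ and $g-v$ are within distance $16\zeta$. Clipping $A$ to $[-\|v\|,\|v\|]$ and using (\ref{neg}), we obtain
\[ \EE\big[G(g,v)+G(g,-v)\big]=\EE\big[A(g)-A(g-v)\big]\le32\zeta\|v\|+O(m^8L)~. \]
Together with (\ref{neg}), this gives $\EE|G(g,v)|=O(m\tau\zeta+m^8L)$. Now
\begin{align*}
\tV(g)-V(g)&=\int G(g,v)\,\kappa(v)\,dv~,\\
\partial_S\tV(g)-\chi_S(X(g))&=-\int G(g,v)\,\partial_S\kappa(v)\,dv~.
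\end{align*}
Since $Rm^2\zeta\le\eps$, it follows that
\begin{equation}\label{vertex}
\EE\,|\tV(g)-V(g)|\quad\mbox{and}\quad R\;\EE\,\big\|\nabla\tV(g)-\chi(X(g))\big\|_\infty\quad\mbox{are small.}
\end{equation}

\medskip\noindent\emph{Step 4: $\tV$ is nearly convex near most points.}
Define
\[ J(g)=(2\tau)^{-m}\int_{\|u\|_\infty\le\tau+5r}\od(g+u)\,du~. \]
By (\ref{dom}), $\EE J(g)\le(1+5/m)^me^{8\zeta}L=O(L)$. Apply Proposition~\ref{local} again, now with $\theta=r$. If $\|g'-g\|_2\le r$, then every $\Gamma(g'+Z)$ is within $\tau+5r$ of $g$ in $\ell_\infty$ and has density at most $(2\tau)^{-m}$. So for \emph{every} such $g'$ and \emph{every} $v$ with $\|v\|\le r/6$,
\begin{align*}
\tV(g'+v)+\tV(g'-v)-2\tV(g')&=\EE_Z\big[G_r(g'+Z,v)+G_r(g'+Z,-v)\big]\\
&\ge-576m^8J(g)~.
\end{align*}
By the bound on third derivatives, we can choose $0<\omega\le r/(6m)$ with $1/\omega\le\poly$ so that, for $\|v\|_2=\omega$, the left side is within $\eta\omega^2/2$ of $v^\top\nabla^2\tV(g')v$. If $576m^8J(g)\le\eta\omega^2/2$, then $\nabla^2\tV\succeq-\eta I$ on the ball of radius $r$ around $g$.

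Let $F(g)=\tV(g)+\eta\|g\|_2^2$. By Markov's inequality, the set $\Omega$ of Proposition~\ref{global} has $\mu(\ssK\setminus\Omega)\le\poly\cdot L$. We may take $d=2R$ and $B\le\poly$. Hence $\EE\,W^+$ is small for every coupling of $\mu$ with itself.

\medskip\noindent\emph{Step 5: comparing two independent instances.}
Let $g,h\sim\mu$ be independent. The maximizer $x^*(h)$ is almost surely unique, because $\mu$ has a density, and it is uniform, because $\mu$ is flip-invariant. So $y=X(g)\oplus x^*(h)$ is uniform and independent of $g$, and $T_yg\sim\mu$. By Step 4, $\EE\,W(T_yg,h)^+$ is small. Since $F$ is flip-invariant,
\[ W(T_yg,h)=W(g,T_yh)=\tV(g)-\tV(h)+\langle\nabla\tV(g),T_yh-g\rangle-\eta\|T_yh-g\|_2^2~. \]
Here $\|T_yh-g\|\le2R$. By (\ref{vertex}), the right side equals, up to an error of small expected absolute value,
\[ V(g)-V(h)+(T_yh)(X(g))-g(X(g))~. \]
We have $(T_yh)(X(g))=V^*(h)$ and $g(X(g))\le V^*(g)$, so this is at least $\Delta(h)-\Delta(g)$. Therefore $\EE|\Delta(h)-\Delta(g)|=2\,\EE(\Delta(h)-\Delta(g))^+$ is small.

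Finally, couple $f\sim p$ with $g$ so that $\Pr[f\ne g]\le8\zeta$. Since $|\Delta(f)|\le2\|f\|$,
\[ \EE|\Delta(f)-\Delta(g)|\le2M\sqrt{8\zeta}+16R\zeta=O(\eps)~. \]
Thus $\EE|\Delta(f)-\Delta(f')|$ is small for independent $f,f'\sim p$, and Jensen's inequality completes the proof.
\end{proof}

Comparing the constants of consecutive levels, we get the main result:

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every admissible $p$ of size $M$, every value function $V$ and $0<\eps\le1/2$,
\[ \Phi_n(V,V^*)\le\eps+(M/\eps)^C\,\oPsi_n(V) \]
and
\[ \Pr\big[\,\hat x(f)\mbox{ does not maximize }f\,\big]\le\eps+(M/\eps)^C\,\oPsi_n(V)~. \]
\end{theorem}
\begin{proof}
Put $\gamma=\eps/(48mn)$, $\eps'=\eps\gamma/(4n^2)$ and $\Lambda=\eps'+(M/\eps')^{C_1}\oPsi_n(V)$. For $g\sim p_U$, denote $a_U=\EE\Delta(g)$ and $D_U=\EE|\Delta(g)-a_U|$. Both vanish for $U=\emptyset$. Delete the variables in a uniformly random order, giving sets $N=U_n\supset\cdots\supset U_0$. By Proposition~\ref{closed}, Theorem~\ref{one} applies to each $p_U$. Since $\od\le\sum_j|\delta_j|$, it gives
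\begin{equation}\label{sumD}
\sum_{k=1}^n\EE\,D_{U_k}\le n\Lambda~.
\end{equation}
Let $Q^*_{j,b}$ be $Q_{j,b}$ with $V^*$ in place of $V$. Then $Q^*_{j,b}(g)-Q_{j,b}(g)=\Delta(g^{j,b})$, so $\Delta(g)-\delta_j(g)$ lies between $\Delta(g^{j,0})$ and $\Delta(g^{j,1})$. Each $g^{j,b}$ has distribution $p_{U\setminus j}$. Hence
\[ |a_U-a_{U\setminus j}|\le\EE|\delta_j(g)|+2D_{U\setminus j}~. \]
Summing along the random order, we get $\Phi_n\le D_N+|a_N|\le\oPsi_n(V)+2n\Lambda$. This implies the first inequality.

Suppose $\hat x_j(f)\ne x^*_j(f)$. Then $Y=Q^*_{j,0}(f)-Q^*_{j,1}(f)$ satisfies $|Y|\le|\Delta(f^{j,0})-\Delta(f^{j,1})|$. The right side exceeds $\gamma$ with probability at most $2D_{N\setminus j}/\gamma$. Adding $\gamma\chi_j$ to $f$ adds $2\gamma$ to $Y$, so by Proposition~\ref{shift},
\[ \Pr[\,|Y|\le\gamma\,]=\Pr[Y+2\gamma>\gamma]-\Pr[Y>\gamma]\le24m\gamma~. \]
Summing over $j$ and using (\ref{sumD}), we bound the probability of failure by $24mn\gamma+2n^2\Lambda/\gamma$. This implies the second inequality.
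\end{proof}

\subsection{Sampling the loss}
Choose $k$ uniformly, and then $f$, $U$, $\xi$ and $j$ as in the definition of $\oPsi_n$. The number $n|\delta_j(f^{U,\xi})|$ is an unbiased estimate of $\oPsi_n(V)$, and it requires three evaluations of $V$. It is at most $2n\|f\|$, so its variance is at most $4n^2M^2$. By Chebyshev's inequality, $(M/\eps)^{O(1)}$ fresh samples estimate $\oPsi_n(V)$ to within $\eps(\eps/M)^C$ with probability $1-\eps$. Thus polynomially many unsolved instances suffice to verify the guarantee of Theorem~\ref{main}.

The coordinates of $\hat x(f)$ are all read at the root. We make no claim about fixing the variables one after another, which may lead to sub-instances that the loss almost never samples.

\section{The Knapsack problem}
Consider maximizing $c^\top x$ subject to $a^\top x\le b$ and $x\in\{0,1\}^n$, where $a_j>0$ and $b\ge0$. In this section the order of the variables is fixed. Let $V_k(r)$ estimate the optimum $V_k^*(r)$ for the first $k$ items and capacity $r\ge0$. It is a Borel function of these items and of $r$ only, and $V_0=0$. Define
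\[ (\ssT_kH)(r)=\begin{cases}\max\{H(r),\,c_k+H(r-a_k)\}&\mbox{if }r\ge a_k,\\ H(r)&\mbox{otherwise,}\end{cases} \]
and let $\od_k=|\ssT_kV_{k-1}-V_k|$ and $\Phi_n(V,V^*)=\EE|V_n^*(b)-V_n(b)|$.

\begin{definition}\rm
A selection $\xi$ from the items $k+1,\ldots,n$ is \emph{efficient} if every strictly lighter selection from these items has a strictly smaller profit. The set of efficient selections is denoted by $P_k$.
\end{definition}

\begin{prop}\label{pareto}
If every $V_k$ is nondecreasing in $r$, then for every instance,
\[ |V_n^*(b)-V_n(b)|\le\sum_{k=1}^n\max\big\{\od_k(b-a^\top\xi):\xi\in P_k,\ a^\top\xi\le b\big\}~. \]
\end{prop}
\begin{proof}
We have
\[ (\ssT_n\cdots\ssT_{k+1}H)(b)=\max\{c^\top\xi+H(b-a^\top\xi):a^\top\xi\le b\}~, \]
where $\xi$ selects from the items $k+1,\ldots,n$. If $H$ is nondecreasing, then a lightest maximizer is efficient. This applies to $H=\ssT_kV_{k-1}$ and to $H=V_k$, so the two values differ by at most the $k$th term of the bound. These differences telescope to $V_n^*(b)-V_n(b)$.
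\end{proof}

The counting argument in the next proof is an integrated form of the bound on Pareto-optimal solutions due to Beier, R\"oglin and V\"ocking \cite{brv}.

\begin{theorem}\label{knap}
Suppose that, given $c$ and $b$, the weights are independent and have densities at most $\phi$. If every $V_k$ is nondecreasing in $r$, then
\[ \Phi_n(V,V^*)\le\sum_{k=1}^n\EE\bigg[\,\od_k(b)+\phi\,(n-k)\int_0^b\od_k(r)\,dr\bigg]~. \]
\end{theorem}
\begin{proof}
Fix $k$, and condition on $c$, $b$ and $a_1,\ldots,a_k$. This fixes the function $H(t)=\od_k(b-t)$ on $[0,b]$, which we extend by zero. Almost surely, different selections have different weights.

Let $\xi\in P_k$ have weight $t>0$, and let $\xi'$ be a most profitable selection of weight less than $t$. There is an $i>k$ with $\xi_i=1$ and $\xi'_i=0$. Thus $c^\top\xi'$ is the largest profit of a selection that omits $i$ and weighs less than $t$. Moreover, $\xi$ is the lightest selection that contains $i$ and has a larger profit than this. Given $i$ and $t$, this description does not involve $a_i$. Denote the selection it describes, if any, by $\Xi_i(t)$. Then
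\[ \sum_{\xi\in P_k\setminus\{0\}}H(a^\top\xi)\le\sum_{i>k}~\sum_{\xi:\,\xi_i=1}H(a^\top\xi)\,\mathbf 1[\xi=\Xi_i(a^\top\xi)]~. \]
In each term, integrate over $a_i$ and substitute $t=a^\top\xi$. Each $t$ determines at most one $\Xi_i(t)$, so the expectation of the right side is at most $\phi(n-k)\int H$. The selection $\xi=0$ contributes $\od_k(b)$. Now apply Proposition~\ref{pareto}.
\end{proof}
For capacity $b$, the deviations in this loss have total weight $n+\phi b\binom n2$. For weights uniform on $[0,1]$ and $b=n/4$, this is $O(n^3)$, whereas the sum in \cite{megiddo} has exponentially many terms.

\section{Examples}
\subsection{Maximum Weighted Satisfiability}
Suppose the sets in $\ssE$ have at most $d$ elements. For each $S\in\ssE$, take all $2^{|S|}$ clauses on the variables of $S$. Give the clauses independent weights with a common log-concave density, such as a uniform or an exponential one, scaled to have variance $2^d$. The coefficients of the objective are a surjective linear image of the weights, and flips permute the clauses. The clauses on $S$ contribute $2^{d-|S|}\ge1$ to the variance of $f_S$, and that variance is at most $2^dm$. Hence Theorem~\ref{main} applies with $M\le2^{d/2}m^{3/2}$. The family $\ssE$ need not be random.

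\subsection{The Maximum-Cut problem}
On the complete graph with $n+1$ nodes, the value of a cut is $\sum_{i<j}R_{ij}(1-\chi_{\{i,j\}}(x))/2$, and we may fix $x_{n+1}=0$. Let the $R_{ij}$ be independent with a common even log-concave density of variance $4$. The Gaussian case is the Sherrington--Kirkpatrick model. This distribution is admissible with $M=n(n+1)/2$. For every value function that is invariant under relabeling, Theorem~\ref{main} reads
\[ \Phi_n(V,V^*)\le\eps+(n^2/\eps)^C\sum_{k=1}^n\EE\,\big|\delta_k(f^{\{1,\ldots,k\},\xi})\big|~. \]
These are the same deviations as in (\ref{old}), with a polynomial in place of $2^{n-k}$.

\subsection{The need for the assumptions}\label{limits}
Let $n$ be even and large. The first example shows that the branching orders cannot be treated one at a time.

\begin{prop}\label{order}
Let $\ssE$ consist of the singletons and of $n/2$ disjoint pairs, with independent standard Gaussian coefficients. Consider an order that, at some stage, has fixed exactly one variable in each of $q\ge n/5$ pairs. There is a value function with $\Phi_n=\Omega(n)$ whose average deviation at every level of this order is $e^{-\Omega(n)}$.
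\end{prop}
A random order has this property at its midpoint with probability tending to $1$.
\begin{proof}
In a split pair, let $a$, $b$ and $c$ be the coefficients of the free variable, the fixed variable and their product. The optimum of the pair is $(|a+c|+|a-c|)/2+|b+t|$, where $t=(|a+c|-|a-c|)/2$. Put $\nu=\EE|a+c|$ and $2\gamma=\EE|b+t|-\EE|b|$. Then $\gamma>0$, since $t$ is independent of $b$ and almost surely nonzero.

At the given stage, let $g'$ be the linear function formed by the terms of $g$ in the split pairs, and put $V(g)=V^*(g)-(\|g'\|-(\nu+\gamma)q)^+$. At earlier stages define $V$ by the optimality condition, and elsewhere let $V=V^*$. Then $0\le V\le V^*$. The only nonzero deviation along the order is $(\|g'\|-(\nu+\gamma)q)^+$, whose mean is $e^{-\Omega(q)}$ by Gaussian concentration. The split pairs contribute at most $q(\EE|b|+\nu+\gamma)$ to $\EE V(f)$, and $q(\EE|b|+\nu+2\gamma)$ to $\EE V^*(f)$. The other pairs contribute equally to both. Hence $\Phi_n\ge\gamma q$.
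\end{proof}

\begin{prop}
If either flip-invariance or log-concavity is omitted from the definition of admissibility, then there are $p$ and $V$ with $M=O(n^2)$, $\Phi_n=\Omega(n^2)$ and $\oPsi_n=e^{-\Omega(n)}$.
\end{prop}
\begin{proof}
Let half of $s_1,\ldots,s_n$ be $1$ and half be $-1$. Let
\[ f=\frac n4\sum_i\chi_i+\sum_{i<j}s_is_j\chi_{\{i,j\}}+w~, \]
where $w$ has independent linear and quadratic coefficients, uniform on $[-0.01,0.01]$. The density is log-concave, and multiplying by $200$ makes all variances at least $1$. Let $V(g)=g(x)$, where $x_i=0$ if and only if $g_{\{i\}}\ge0$. Then $V(f)=f(0)\le0.26n^2$, while the point with $\chi_i(x)=s_i$ has value at least $\binom n2-0.01n^2$.

By Hoeffding's inequalities, with probability $1-e^{-\Omega(n)}$, both $\sum_{i\notin U}s_i(-1)^{\xi_i}$ and $\sum_{i\in U}s_i$ are at most $n/20$ in absolute value. In that case $g=f^{U,\xi}$ and all the $g^{j,b}$ have positive linear coefficients. Also, changing one coordinate of $x=0$ decreases $g$, because $n/4-n/10-1-n/100>0$. So $Q_{j,1}(g)<Q_{j,0}(g)=V(g)$, and $\delta_j(g)=0$. In all cases $|\delta_j|=O(n^2)$, and therefore $\oPsi_n=e^{-\Omega(n)}$.

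Applying a uniformly random flip to $f$ gives a flip-invariant density, again with $M=O(n^2)$. The same estimates hold for it, since $V$ is flip-invariant wherever the linear coefficients are nonzero.
\end{proof}

\end{document}
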